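\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ncal}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{\Large\bfseries The conditional Wasserstein GAN loss\\ as the area under a graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-2cm}

\begin{abstract}
A theorem of Martin identifies the averaged Wasserstein distance between a
conditional generator and its target with a supremum over discriminators that
are Lipschitz-1 in the sample only. We prove it by reading the average as the
area under a graph. Every compact part of the region under the graph is covered
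by the regions belonging to finitely many test functions, and finitely many test
functions can be merged into one discriminator. The proof has no error terms and
approximates neither the distributions nor the Lipschitz functions. It also
needs weaker assumptions than the original one.
\end{abstract}

Let $\pi(x,y)$ be the joint distribution of a sample $x\in X=\RR^{n_X}$ and a
condition $y\in Y=\RR^{n_Y}$, and let the closed set $K\subseteq Y$ be the
support of the marginal $\pi(y)$. A conditional generator is a measurable map
$G(z,y)$ with values in $X$, where the noise $z$ has distribution $\eta$ on some
probability space. We write $\Gcal(y)$ for the law of $G(z,y)$. To fit
$\Gcal(y)$ to $\pi(x|y)$, Adler and \"Oktem \cite{adler} minimize
\begin{align}
  \label{eq:average}
  \EE_{y\sim\pi(y)}[F(y)]\,,\qquad F(y)=\Wcal(\Gcal(y),\pi(x|y))\,,
\end{align}
where $\Wcal$ is the Wasserstein-1 distance. For training they replace
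\eqref{eq:average} by $\sup_{D\in\Dcal}J(D)$, with
\begin{align}
  \label{eq:loss}
  J(D)=\EE_{(x,y)\sim\pi(x,y)}\big[D(x,y)-\EE_{z\sim\eta}[D(G(z,y),y)]\big]\,.
\end{align}
Here $\Dcal$ consists of the measurable $D:X\times Y\to\RR$ such that every
$D(\cdot,y)$ is Lipschitz-1.\footnote{We assume no moments, so the supremum is
understood to run over those $D$ for which the expectations in \eqref{eq:loss}
converge absolutely. This excludes no $D$ in the setting of \cite{martin}, where
$\pi(x|y)$ and $\Gcal(y)$ tacitly have finite first moments. Indeed, the outer
integrand is at most $|x|+\EE_{z\sim\eta}|G(z,y)|$ in absolute value, and under
(a)--(c) below the conditional mean of this bound is a continuous function of
$y$ on a compact set.}
The difficulty in equating the two objectives is that test functions chosen
separately for each $y$ need not form a measurable $D$. Martin
\cite[Theorem~5]{martin} proved the equality under three assumptions:
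\begin{itemize}
\item[(a)] $K$ is compact;
\item[(b)] $y\mapsto\pi(x|y)$ is defined on all of $K$ and is $\Wcal$-continuous;
\item[(c)] $\EE_{z\sim\eta}|G(z,y)-G(z,y')|\to0$ as $|y-y'|\to0$, uniformly on $K$.
\end{itemize}
He shows that $F$ is uniformly continuous, cuts $K$ into small boxes, freezes
the condition on each box and estimates the four errors that arise.

There are other routes to the identity. For compact domains Chemseddine et al.\
\cite{chemseddine} derive it from the dual of a constrained transport problem,
and a version for compact sample spaces is given in \cite[Appendix~D.1]{tamano}.
General interchange rules such as \cite[Theorem~14.60]{rockafellar} rest on
measurable selection. With finite first moments the identity is in fact older
than GANs, being part of the parametrized Kantorovich--Rubinstein theorem, see
\cite[Theorem~3.4.1]{castaing} and \cite[Theorem~2.1]{dedecker}. The relevant
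half of the proof by Dedecker, Prieur and Raynaud de Fitte \cite{dedecker} is
the simplest earlier argument we know. They restrict $x$ to a compact set, bound
the tails by first moments, take a dense sequence of Lipschitz functions on that
set, and assign to each $y$ the first nearly optimal member. On $\RR^{n_X}$ one
can trade the truncation for dominated convergence, but one still has to produce
the dense sequence and show that it recovers the distance.

This note does without the boxes and without the dense sequence. Its only input
from optimal transport is the one shared by \cite{martin} and \cite{dedecker},
the ordinary Kantorovich--Rubinstein duality \cite[Theorem~1.14]{villani}: for
two Borel probability measures $\mu,\nu$ on $X$, the distance
$\Wcal(\mu,\nu)\in[0,\infty]$ is the supremum of $\int f\,d\mu-\int f\,d\nu$
over the Lipschitz-1 functions $f$ integrable under both, and the bounded ones
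give the same supremum. Denoting the set of bounded Lipschitz-1 functions by
$\Bcal$, we thus have
\begin{align}
  \label{eq:KR}
  F=\sup_{f\in\Bcal}h_f\,,\qquad
  h_f(y)=\EE_{x\sim\pi(x|y)}[f(x)]-\EE_{z\sim\eta}[f(G(z,y))]\,.
\end{align}

\begin{assumption}
\label{ass:continuity}
For each $f\in\Bcal$ the function $h_f$ is defined and continuous on $K$.
\end{assumption}

This follows from (b) and (c), because
\begin{align*}
  |h_f(y)-h_f(y')|\leq\Wcal(\pi(x|y),\pi(x|y'))+\EE_{z\sim\eta}|G(z,y)-G(z,y')|\,.
\end{align*}
It involves no compactness and no uniformity, and it does not even make $F$
continuous, so the key lemma of \cite{martin} may fail under it.\footnote{Let
$y$ be uniform on $[0,1]$, let $\pi(x|y)=\Gcal(0)=\Ncal(0,1)$, and let
$\Gcal(y)=(1-y)\Ncal(0,1)+y\,\Ncal(1/y,1)$ for $y>0$. Each $h_f$ is continuous,
also at $0$ since $|h_f(y)|\leq2y\sup|f|$. But $F(0)=0$ and $F(y)=1$ for $y>0$.}

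As in \cite{dedecker,martin}, our discriminators switch between test functions
according to $y$. They simply use the best one from a finite list.

\begin{lemma}
\label{lem:best}
For $f_0,\dots,f_n\in\Bcal$ there is a bounded $D\in\Dcal$ with
$J(D)=\EE_{y\sim\pi(y)}[\max_k h_{f_k}(y)]$.
\end{lemma}
\begin{proof}
For $y\in K$ let $k(y)$ be the first index that maximizes $h_{f_k}(y)$, and put
$D(x,y)=f_{k(y)}(x)$. Put $D(x,y)=0$ for $y\notin K$. The index $k(y)$ is
determined by finitely many comparisons of measurable functions, so $D\in\Dcal$.
Conditioning on $y$ in \eqref{eq:loss} gives the formula.
\end{proof}

To pass from finitely many test functions to all of them we exhaust an open set
by compact ones. This device is classical. It underlies the monotone convergence
theorem for directed families of lower semicontinuous functions
\cite[Proposition~7.12]{folland}, and the role of directed families in
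interchange rules is well known too, see \cite{chancelier}. We use none of these
results. Our contribution is the observation that this one step finishes the
proof.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass:continuity}, and in particular under
\textup{(a)--(c)},
\begin{align*}
  \EE_{y\sim\pi(y)}\big[\Wcal(\Gcal(y),\pi(x|y))\big]=\sup_{D\in\Dcal}J(D)\,.
\end{align*}
\end{theorem}
\begin{proof}
Measure area in $K\times\RR$ by the product $m$ of $\pi(y)$ and Lebesgue
measure. By Assumption~\ref{ass:continuity} the regions
\begin{align*}
  U_f=\{(y,t)\in K\times\RR:\ 0<t<h_f(y)\}\,,\qquad f\in\Bcal\,,
\end{align*}
are open in $K\times\RR$. So is their union, which by \eqref{eq:KR} is
$U=\{(y,t)\in K\times\RR: 0<t<F(y)\}$. Hence $F$ is measurable and
$m(U)=\EE_{y\sim\pi(y)}[F(y)]$, by Tonelli's theorem.

A compact set $C\subseteq U$ is covered by finitely many regions
$U_{f_1},\dots,U_{f_n}$. Adding $f_0=0$ to the list, Lemma~\ref{lem:best} gives
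a $D\in\Dcal$ with
\begin{align*}
  m(C)\leq m(U_{f_1}\cup\dots\cup U_{f_n})
  =\EE_{y\sim\pi(y)}\Big[\max_{0\leq k\leq n}h_{f_k}(y)\Big]=J(D)\,.
\end{align*}
As the intersection of an open and a closed subset of $\RR^{n_Y+1}$, the set $U$
is the union of an increasing sequence of compact sets. Therefore
$m(U)\leq\sup_{D\in\Dcal}J(D)$.

Conversely, for any $D\in\Dcal$, conditioning on $y$ and applying the duality to
$D(\cdot,y)$ gives $J(D)\leq\EE_{y\sim\pi(y)}[F(y)]$.
\end{proof}

This proves Martin's theorem in full. We add that, at the price of quoting
Lusin's theorem, Assumption~\ref{ass:continuity} can be dropped as well. For any
regular version of $\pi(x|y)$, the map $y\mapsto(\pi(x|y),\Gcal(y))$ is Borel
with values in a Polish space when probability measures carry the weak topology
\cite[Theorems~17.23 and~17.24]{kechris}. By Lusin's theorem
\cite[Theorem~17.12]{kechris} there are closed sets
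$K_1\subseteq K_2\subseteq\dots$, with probabilities tending to $1$, such that
its restriction to each $K_j$ is continuous. The same then holds for every
$h_f$. With $K_j$ in place of $K$, the two proofs above show that $1_{K_j}F$ is
measurable and that $\EE_{y\sim\pi(y)}[1_{K_j}(y)F(y)]\leq\sup_{D\in\Dcal}J(D)$.
Now let $j\to\infty$ by monotone convergence. The converse inequality did not
use continuity.

\end{document}
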